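# Device-to-Device Content Distribution under Fading: A Sharp Core Threshold in Crowds and a Tight log log N Bound on the Long-Run Cost of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coalitional game of Aditya, Shrivastava and Kasbekar, in which one member of each coalition of cellular users downloads a file and multicasts it to the others over device-to-device (D2D) links. Their stability conditions need exactly symmetric links, which fading rules out. We analyse the game when the D2D links fade independently, batteries are not binding, and a download from the base station costs every user the same energy $b$.

First, we consider a crowd of $N$ users with a common request and equal mean D2D gains, under Nakagami fading. For Rayleigh fading, the core becomes non-empty at a sharp threshold $b\sim cN^3/(4\ln^2N)$, with $c$ explicit. If $N=b^\nu$ with $0<\nu<1$, the cost of stability converges to the integer $\lceil\log_2\frac1{1-\nu}\rceil$, except possibly at the jumps of this staircase.

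Next, we allow arbitrary user positions, with path loss and i.i.d. fading gains whose logarithm has a positive log-concave density. This includes lognormal shadowing combined with Rayleigh fading. We give an efficient algorithm that outputs a partition of the users, together with charges to which no coalition can object. The expected energy of the partition is $O(\log\log N)$ times the expected total charge, and this order is optimal. For unrestricted channels, the ratio can be $\Omega(\sqrt N)$.

## I. Introduction

When many nearby users want the same file, they can save energy by letting one of them download it from the base station (BS) and multicast it over D2D links. The relay must be compensated, and the payments must leave no group of users better off on its own. Aditya, Shrivastava and Kasbekar [1] modelled this as a coalitional game and asked when stable cooperation is possible. They showed that the core may be empty. They also proved that it is non-empty in a crowd, such as a stadium audience, whose BS links are identical and whose D2D links are identical and sufficiently fast.

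Real links are not identical, and the simulations in [1] use path loss, lognormal shadowing and Rayleigh fading. Fading matters here because a multicast runs at the rate of its worst receiver. In a large crowd, every candidate relay has a few receivers in a deep fade, and the other users would like to leave them out. Different relays would leave out different users, so many attractive coalitions overlap. Fading also destroys the triangle inequality, on which the usual guarantees for geometric cost sharing rest.

In this paper, we determine how much stability survives. Our measure is the *cost of stability*: the least energy needed to serve all users, divided by the largest total that can be charged without any coalition objecting. We assume that batteries are not binding and that each download from the BS costs the same energy $b$. The results are in two parts.

- **Crowds.** We add independent Nakagami fading to the D2D links of the crowd of [1], with all $N$ users requesting one file. We find the sharp threshold for a non-empty core, including its constant (Theorem 1), and the asymptotic cost of stability (Theorem 2). For Rayleigh fading and $N=b^\nu\to\infty$, the following holds with probability tending to one.

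| Range of $\nu$ | Core | Limit of the cost of stability |
|---|---|---|
| $0<\nu<1/3$ | non-empty | $1$ |
| $1/3<\nu<1/2$ | empty | $1$ |
| $1-2^{1-r}<\nu<1-2^{-r}$, for $r=2,3,\dots$ | empty | $r$ |
| $\nu>1$ | empty | $1$ |

- **Arbitrary positions.** We allow any placement of the users and any set of requesting users, under path loss and a class of i.i.d. fading laws that includes lognormal shadowing combined with Rayleigh fading. The long-run cost of stability, a ratio of expectations over the fading, is always $O(\log\log N)$, and an efficient algorithm attains this bound (Theorem 3). A crowd with $b=N\ln N$ shows that the order cannot be improved. The bound extends to many files and unequal BS links, provided that the file sizes, and the download energies, each lie within a constant ratio (Corollary 1).

Section II reviews related work and Section III gives the model. Section IV treats unrestricted channels and crowds, Section V treats arbitrary positions, and Section VI concludes.

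## II. Related Work

The closest work is [1]. Besides the results above, it gives sufficient conditions for a partition into internally symmetric clusters to be $\mathbb D_c$-stable. Yadav *et al.* [2] give sufficient conditions for an empty or non-empty core when a single transmitter multicasts directly to the users. Both papers treat the rates as fixed parameters in their analysis.

The trade-off between a fast multicast to a few users and a slow one to many is the subject of opportunistic multicast scheduling [3], which does not consider incentives. Halldórsson and Tonoyan [4] study link capacity for arbitrary positions under random shadowing and fading. We take the same view of the input in Section V.

The term cost of stability is from [5]. For covering and facility location games, it is known that the core is governed by the integrality gap of a linear relaxation [6], [7]. Such gaps have been studied on random inputs, for example for $k$-median [8]. In metric spaces, clustering with a cost of "opening cost plus size times radius" has a constant-factor approximation [9].

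Our algorithm borrows the rising prices of the greedy set cover analysis [10] and the tight balls of the primal–dual method [9], [11]. Those analyses do not apply directly, for two reasons. Faded link costs are not even approximately metric. Also, each user can relay the file for only one coalition, at one rate, so even the logarithmic set cover bound fails (Example 1). To our knowledge, no earlier work bounds the cost of stability of this game under fading.

## III. Network Model

Let $\mathcal N=\{1,\dots,N\}$, with $N\ge3$, be the set of users. A non-empty set $\mathcal D\subseteq\mathcal N$ of *destination nodes* requests a file. Any user can download it from the BS, using energy $b>0$.

The *link cost* $t_{ij}=t_{ji}$ is the energy needed to receive the file at the rate of the D2D link between $i$ and $j$. We set $t_{ii}=0$. Transmitting at that rate takes energy $p\,t_{ij}$, where $p$ is the ratio of transmit power to receive power.

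In a *session* $(i,R)$, relay $i$ downloads the file and multicasts it to $R\subseteq\mathcal D\setminus\{i\}$ at the slowest of their rates. The energy used is
$$E(i,R)=b+(p+|R|)\max_{j\in R}t_{ij},$$
where an empty maximum is $0$. The cost of a coalition $S$ is $C(S)=0$ if $S\cap\mathcal D=\emptyset$, and otherwise
$$C(S)=\min_{i\in S}E\big(i,(S\cap\mathcal D)\setminus\{i\}\big).$$

This is the single-file game of [1] with non-binding batteries, equal BS links and common device powers. Splitting the file among relays does not lower $C(S)$, because the energy is linear in the split. So Models A and B of [1] coincide. The users' valuations add only an additive function to the game, and we omit them.

Link costs follow the Shannon rate:
$$t_{ij}=T(\ell_{ij}H_{ij}),\qquad T(z)=\frac{w}{\ln(1+z)}.$$
Here $w>0$ is a constant, $\ell_{ij}=\ell_{ji}>0$ is the nominal signal-to-noise ratio, and $H_{ij}=H_{ji}$ is the fading gain. As in [1], the channel is known when coalitions form. We make two assumptions.

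**(A1)** For some $\kappa\ge2$, we have $\ell_{ik}\ge\min(\ell_{ij},\ell_{jk})/\kappa$ for all distinct $i,j,k$.

**(A2)** The gains of distinct pairs are independent copies of a variable $H$, and $\ln H$ has an everywhere positive, log-concave density.

For path loss $\ell_{ij}\propto\max(d_0,d_{ij})^{-\alpha}$ with $\alpha\ge1$, (A1) holds with $\kappa=2^\alpha$ for any positions in any metric space. Assumption (A2) holds for Rayleigh, Nakagami and lognormal gains. It also holds for products of independent gains of these types, since convolution preserves log-concavity [12].

## IV. Cooperative Game Theoretic Analysis

### A. Mathematical Preliminaries

**Definition 1.** A vector of charges $x\in\mathbb R^{\mathcal N}$ is *stable* if $x(S):=\sum_{j\in S}x_j\le C(S)$ for every $S\subseteq\mathcal N$. Let $\mathrm{REV}$ be the maximum of $x(\mathcal N)$ over stable $x$. Let $\mathrm{OPT}$ be the minimum of $\sum_{S\in\mathbf P}C(S)$ over partitions $\mathbf P$ of $\mathcal N$. The *cost of stability* is $\mathrm{CoS}=\mathrm{OPT}/\mathrm{REV}$. The *long-run cost of stability* is $\mathbb E[\mathrm{OPT}]/\mathbb E[\mathrm{REV}]$.

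The core is non-empty exactly when $\mathrm{REV}=C(\mathcal N)$. Some partition can be fully paid for by stable charges exactly when $\mathrm{CoS}=1$. Charging $b$ to one destination node and nothing to the other users is stable, so
$$b\le\mathrm{REV}\le\mathrm{OPT}\le Nb.\tag{1}$$

**Lemma 1.** Let $\mathcal D=\mathcal N$, let $I\subseteq\mathcal N$, and let $d\ge1$ be an integer. Suppose that every user $j$ has $t_{ij}\le\tau$ for at least $d$ users $i\in I$. Then
$$\mathrm{REV}\le\frac{|I|}{d}\big(b+(p+N)\tau\big).$$

*Proof.* Let each $j$ select exactly $d$ such users, including itself if $j\in I$. Let $S_i$ be the set of users who select $i$. Then $i\in S_i$, so $C(S_i)\le b+(p+N)\tau$. Every stable $x$ satisfies $d\,x(\mathcal N)=\sum_{i\in I}x(S_i)\le\sum_{i\in I}C(S_i)$. ∎

### B. General Game

If the link costs are unrestricted, the cost of stability can be polynomially large.

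**Example 1.** Take three hub users. For each pair $e$ of hubs, add a set $F_e$ of $n^2$ users and a set $F'_e$ of $n$ users. Links from the two hubs of $e$ cost $b/n^2$ to $F_e$ and $b/n$ to $F'_e$. All other links cost $b$, and $\mathcal D=\mathcal N$.

Each hub forms one coalition with its two sets $F_e$, and another with its two sets $F_e'$. These six coalitions cover every user exactly twice, and each costs at most $(p+3)b$. Hence $\mathrm{REV}\le3(p+3)b$.

Given a partition, call a hub *slow* if it is a relay whose largest link cost in its session is at least $b/n$. If both hubs of some pair $e$ are slow, each user of $F_e$ spends at least $b/n$. Otherwise some pair $e$ has no slow hub, and each user of $F'_e$ spends at least $b$. Thus $\mathrm{OPT}\ge nb$ and $\mathrm{CoS}=\Omega(\sqrt N)$. ∎

### C. Special Case: A Crowd with Fading

In a *crowd*, $\mathcal D=\mathcal N$, all the $\ell_{ij}$ equal a constant $\ell$, and $H$ has the Gamma distribution with mean $1$ and shape $m$. This is Nakagami-$m$ fading, and $m=1$ is Rayleigh fading. We fix $p,w,\ell,m$, let $N\to\infty$, and let $b$ depend on $N$. We write w.h.p. for "with probability tending to one".

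Since $\Pr[H<z]\sim(mz)^m/\Gamma(m+1)$ as $z\to0$, we have, as $\tau\to\infty$,
$$Q(\tau):=\Pr[t_{ij}>\tau]\sim c\,\tau^{-m},\qquad c=\frac{(mw/\ell)^m}{\Gamma(m+1)}.\tag{2}$$

Without fading, the core is non-empty for every $N$ once $b$ exceeds a constant [1, Theorem 1]. With fading, $b$ must grow faster than $N^2$.

**Theorem 1.** In a crowd, let
$$b^*=\frac{m^m\,c^{1/m}}{(m+1)^{m+1}}\cdot\frac{N^{2+1/m}}{(\ln N)^{1+1/m}},$$
and fix $\varepsilon\in(0,1)$. If $b\le(1-\varepsilon)b^*$, the core is empty w.h.p. If $b\ge(1+\varepsilon)b^*$, it is non-empty w.h.p.

*Proof.* Put $\bar\tau=(cN/\ln N)^{1/m}$ and $\gamma=m^m/(m+1)^{m+1}$, so that $b^*=\gamma N^2\bar\tau/\ln N$. The maximum of $(1-s)s^m$ over $s>0$ is $\gamma$. Hence
$$1-k^{-1/m}\le\gamma k\quad\text{for all }k>0,\tag{3}$$
with equality at $k=(1+1/m)^m$.

For a constant $k>0$, put $\tau_k=\bar\tau k^{-1/m}$, and let $G_k$ be the graph of pairs with $t_{ij}>\tau_k$. By (2), it is a binomial random graph with edge probability $(k+o(1))\ln N/N$. W.h.p. it has an isolated vertex if $k<1$, and none if $k>1$ [13]. So $\tau^*:=\min_i\max_jt_{ij}$ satisfies $\tau^*=(1+o(1))\bar\tau$ w.h.p. Also,
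$$C(\mathcal N)=b+(p+N-1)\tau^*.$$

For fixed $\delta>0$, call a vertex of $G_k$ *atypical* if its degree lies outside $(1\pm\delta)k\ln N$. By the Chernoff and Markov inequalities, w.h.p. there are at most $N^{1-\eta}$ atypical vertices, for a constant $\eta>0$, and all degrees are $O(\ln N)$.

*Case 1: $b\le(1-\varepsilon)b^*$.* Take $k=(1+1/m)^m$ and $\delta=\varepsilon$. Let $I$ be the set of users with no atypical neighbour in $G_k$. Then $|I|=(1-o(1))N$. Every user has at most $(1+\varepsilon)k\ln N$ neighbours in $I$, since an atypical user has none. Lemma 1 and equality in (3) give
$$\mathrm{REV}\le\Big(1+(1+\varepsilon+o(1))\frac{k\ln N}{N}\Big)\big(b+(p+N)\tau_k\big)\le b+\big(1-\varepsilon^2\gamma k+o(1)\big)N\bar\tau .$$
This is less than $C(\mathcal N)$, so the core is empty.

*Case 2: $b\ge(1+\varepsilon)b^*$.* Choose $\delta>0$ with $(1+\varepsilon)(1-\delta)>1+\delta$. Put $k_l=(1+\delta)^l$, and fix $l_0$ with $\gamma k_{l_0}\ge1$. Call a user *exceptional* if it is atypical in some $G_{k_l}$ with $-1\le l\le l_0$. For each exceptional user, put the other endpoint of its costliest link into a set $J$. Then $|J|=O(N^{1-\eta})$ for a constant $\eta>0$. Define
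$$x_j=\tau^*+z+(p+N)\tau^*\,\mathbf 1[j\in J],$$
where $z$ is chosen so that $x(\mathcal N)=C(\mathcal N)$. Since $|J|(p+N)\tau^*=o(b^*)$, we have $z\ge(1+\varepsilon-o(1))\gamma N\bar\tau/\ln N$.

Consider a non-empty coalition $S$ whose best session has relay $i$ and largest link cost $t$. Let $U=\mathcal N\setminus S$. Then
$$C(\mathcal N)-C(S)\le|U|\tau^*+(p+N)(\tau^*-t)^+.$$
So $x(S)\le C(S)$ follows if
$$z|U|+(p+N)\tau^*|U\cap J|\ge(p+N)(\tau^*-t)^+.\tag{4}$$
We may assume that $t<\tau^*$. The set $U$ contains every $j$ with $t_{ij}>t$, including the other endpoint of the costliest link of $i$. This proves (4) if $i$ is exceptional.

Otherwise, take the largest $l\in\{-1,\dots,l_0\}$ with $t\le\tau_{k_l}$. It exists because $\tau^*\le\tau_{k_{-1}}$. Then $|U|\ge(1-\delta)k_l\ln N$, so for a constant $\delta'>0$,
$$z|U|\ge(1+\delta')\gamma k_{l+1}N\bar\tau.$$
It remains to check that $\tau^*-t\le(\gamma k_{l+1}+o(1))\bar\tau$. If $l=l_0$, this holds because $\gamma k_{l+1}\ge1$. If $l<l_0$, it follows from $t>\tau_{k_{l+1}}$ and (3). Hence (4) holds, and $x$ is in the core. ∎

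We next determine how large the instability is below this threshold.

**Theorem 2.** Consider a crowd.

1. Suppose that $b\ge N\ln N$, and let
$$\rho=\log_{m+1}\frac{\ln b}{\ln(b/N)}.$$
Then $\mathbb E[\mathrm{REV}]=(1+o(1))b$. For each fixed $\varepsilon\in(0,1)$, w.h.p.
$$(1-\varepsilon)\lceil\rho-\varepsilon\rceil\le\mathrm{CoS}\le(1+\varepsilon)\lceil\rho+\varepsilon\rceil .$$
2. If $1\le b\le N^{1-\eta}$ for a fixed $\eta\in(0,1)$, then $\mathrm{CoS}\to1$ in probability.

For $N=b^\nu$ with $0<\nu<1$, we get $\rho=\log_{m+1}\frac1{1-\nu}$, which gives the staircase in Section I. For $b=N\ln N$, we get $\mathrm{CoS}=(1+o(1))\log_{m+1}\ln N$ w.h.p.

*Proof of part 1.* Put $a=m+1$ and $\omega=b/N$, so that $b=\omega^{a^\rho}$ and $\rho=O(\ln\ln N)$.

*Value of REV.* We have $Q(\sqrt\omega)=o(1)$. By Hoeffding's inequality, with probability $1-o(1/N)$, every user has $(1-o(1))N$ links of cost at most $\sqrt\omega$. Lemma 1 with $I=\mathcal N$ then gives $\mathrm{REV}\le(1+o(1))b$. By (1), $\mathrm{REV}=(1+o(1))b$ both w.h.p. and in expectation.

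*Upper bound on OPT.* Choose $\delta>0$ with $(1-\delta)a^\varepsilon\ge1+\delta$. Put $\omega_1=\omega^{1-\delta}$ and $r=\lceil\rho+\varepsilon\rceil$. By (2), there is a constant $c_1$ with $Q(c_1y)\le y^{-m}$ for all $y\ge1$.

In round $s=1,\dots,r$, the first unserved user becomes a relay. It serves every unserved user to which its link costs at most $c_1\omega_1^{a^{s-1}}$. Each round examines new links, so the expected number of unserved users after $s$ rounds is at most $N\omega_1^{1-a^s}$. The expected D2D energy of each round is therefore at most $(p+1)c_1N\omega_1=o(b)$. After $r$ rounds, the expected number of unserved users is at most $b\,\omega_1^{-a^r}\le b^{-\delta}$. By Markov's inequality, $\mathrm{OPT}\le(1+\varepsilon)rb$ w.h.p.

*Lower bound on OPT.* Let $q=\lceil\rho-\varepsilon\rceil$. We show that $\mathrm{OPT}\ge qb$ w.h.p. This is trivial if $q\le1$. Otherwise $\rho>1$, which gives $b\le N^{a/m}$.

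Consider any $k<q$ distinct users $i_1,\dots,i_k$ and any powers of two $T_1,\dots,T_k\in[1,2qb]$. For $0\le s\le k$, define
$$U_s=\{j\notin\{i_1,\dots,i_k\}:t_{i_vj}>T_v\text{ for all }v\le s\},\qquad n_s=N\prod_{v\le s}Q(T_v).$$
The variable $|U_s|$ is binomial with mean at least $n_s/2$, so $\Pr[|U_s|<n_s/4]\le e^{-n_s/16}$. There are $\exp(O(\ln N\ln\ln N))$ choices in total. Hence w.h.p., for all choices simultaneously,
$$n_s\ge\ln^2N\quad\Longrightarrow\quad|U_s|\ge n_s/4.\tag{5}$$

Suppose that (5) holds and that some partition costs less than $qb$. It has $k<q$ sessions, so $k<\rho-\varepsilon$. Order the sessions by increasing largest link cost. Let $i_s$ be the relay of session $s$. Let $T_s\ge1$ be the smallest power of two that is at least the largest link cost of that session.

Every user in $U_s$ must be a receiver in a session later than $s$. So if $s<k$ and $n_s\ge\ln^2N$, then (5) and the cost bound give $T_{s+1}\le8qb/n_s$. By (2), there is a constant $c_2\in(0,1]$ with $Q(y)\ge(c_2/y)^m$ for all $y\ge1$. With $B=8qb/c_2$, we obtain
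$$n_{s+1}/B\ge(n_s/B)^a.$$
Now $B/N=\omega^{1+o(1)}$, because $q=O(\ln\ln N)$ and $\omega\ge\ln N$. Starting from $n_0=N$, induction gives, for all $s\le k$,
$$n_s\ge B\,(N/B)^{a^s}\ge b^{\,1-(1+o(1))a^{-\varepsilon}}\ge\ln^2N .$$
By (5), $U_k\ne\emptyset$. Its users belong to no session, which is a contradiction. ∎

*Proof of part 2.* We have $\ln\Pr[H>z]\sim-mz$ as $z\to\infty$. Put $\tau_-=T(3\ell\ln N/m)$ and $\tau_+=T(\eta\ell\ln N/(3m))$. Both are $(1+o(1))w/\ln\ln N$.

W.h.p. every link costs at least $\tau_-$, and $\tau_-\le b$ for large $N$. Charging $\tau_-$ to every user is then stable, so $\mathrm{REV}\ge N\tau_-$.

A link costs at most $\tau_+$ with probability $N^{-\eta/3+o(1)}$. So w.h.p. each user has such a link to one of the first $\lceil N^{\eta/2}\rceil$ users. Taking these users as relays gives
$$\mathrm{OPT}\le\lceil N^{\eta/2}\rceil(b+p\tau_+)+N\tau_+=(1+o(1))N\tau_-.\qquad∎$$

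Intuitively, in part 1 almost the whole crowd can be served by any one relay at little more than the cost of a download. Competition among relays therefore holds the total charge near $b$. Serving *everyone* takes a cascade of ever slower sessions, each for the users missed so far, and each needs its own download.

## V. Coalition Formation for Arbitrary User Positions

We now allow any $\mathcal D$, any $b$, and any channel satisfying (A1) and (A2). In this section, constants in $O(\cdot)$ depend only on $p$, $\kappa$ and the law of $H$.

### A. Mathematical Preliminaries

We use two known facts.

- If a density is log-concave, then so are its distribution function $F$ and its tail $1-F$ [12].
- If $f$ is a bounded non-decreasing function and $f'$ a bounded non-increasing function of the same independent real random variables, then $\mathbb E[ff']\le\mathbb E[f]\,\mathbb E[f']$ (Harris's inequality [14]).

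By moving a constant factor from $H$ into all the $\ell_{ij}$, we may assume that $H$ has median $1$. Let $g_{ij}=T(\ell_{ij})$ be the median link cost, with $g_{ii}=0$. Define
$$B(i,r)=\{j:g_{ij}\le r\},\qquad\pi_{ij}(\tau)=\Pr[t_{ij}\le\tau].$$
Concavity of $\ln(1+z)$ gives $T(z/\lambda)\le\lambda T(z)$ for $\lambda\ge1$. With (A1), this yields
$$g_{ik}\le\kappa\max(g_{ij},g_{jk})\quad\text{for all }i,j,k.\tag{6}$$

**Lemma 2.** There are $\theta,c_0\in(0,1)$, depending only on the law of $H$, such that the following hold for all links.

- (a) If $\ell_{kj}\ge\ell_{ij}/\kappa$, then $\pi_{kj}(\kappa\tau)\ge\pi_{ij}(\tau)$.
- (b) If $\tau\le g_{ij}$, then $\pi_{ij}(\tau/2)\le\theta\,\pi_{ij}(\tau)$.
- (c) If $\tau\ge g_{ij}$, then $\Pr[t_{ij}>2\tau]\le\theta\Pr[t_{ij}>\tau]$.
- (d) If $0\le\tau'\le\tau/2$, then $\Pr[t_{ij}\le\tau\mid t_{ij}>\tau']\ge c_0\,\pi_{ij}(\tau)$.

*Proof.* Let $F$ be the distribution function of $\ln H$, and put $y_{ij}(\tau)=\ln(T^{-1}(\tau)/\ell_{ij})$. Then
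$$\pi_{ij}(\tau)=1-F(y_{ij}(\tau)),\qquad y_{ij}(g_{ij})=0,\qquad y_{ij}(\lambda\tau)\le y_{ij}(\tau)-\ln\lambda\quad(\lambda\ge1).$$
This gives (a).

By log-concavity, $(1-F(y+\ln2))/(1-F(y))$ is non-increasing in $y$, and $F(y-\ln2)/F(y)$ is non-decreasing. Comparing with $y=0$ gives (b) and (c), with $\theta=2\max\{1-F(\ln2),F(-\ln2)\}<1$.

For (d), it suffices to take $\tau'=\tau/2$. If $\tau\le g_{ij}$ or $\tau/2\ge g_{ij}$, then (b) or (c) gives the bound with constant $1-\theta$. Otherwise the interval $[y_{ij}(\tau),y_{ij}(\tau/2)]$ contains $0$ and has length at least $\ln2$. It then contains $[-\frac12\ln2,0]$ or $[0,\frac12\ln2]$, so $\Pr[\tau/2<t_{ij}\le\tau]$ is at least a positive constant. ∎

### B. Approximate Stability of a Partition

The main result is the following.

**Theorem 3.** In the model of Section III, assume (A1) and (A2). There is an algorithm that, for every realization of the channel, outputs a partition $\mathbf P$ and stable charges $x$, such that
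$$\mathbb E\Big[\sum_{S\in\mathbf P}C(S)\Big]\le K\ln\ln N\cdot\mathbb E[x(\mathcal N)].$$
The constant $K$ depends only on $p$, $\kappa$ and the law of $H$. The algorithm uses polynomially many arithmetic operations and evaluations of the functions $\pi_{ij}$.

The theorem has three consequences.

- The operator can scale the charges so that they cover the energy on average over time slots. In *every* slot, each coalition then pays at most $K\ln\ln N$ times its own cost.
- Since $x(\mathcal N)\le\mathrm{OPT}$, the expected energy is within a factor $K\ln\ln N$ of the minimum.
- The worst-case long-run cost of stability under Nakagami-$m$ fading is $\Theta(\log\log N)$. Indeed, a crowd satisfies (A1) and (A2), and for $b=N\ln N$, Theorem 2 and (1) give $\mathbb E[\mathrm{OPT}]/\mathbb E[\mathrm{REV}]\ge(1-o(1))\log_{m+1}\ln N$.

**The algorithm.** Put
$$A=\ln(8/c_0),\qquad u=A+5\ln N,\qquad L=1+\log_2u=O(\ln\ln N).$$
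The *prices* are the numbers $2^{-k}b$ for $0\le k\le\lceil\log_2N\rceil$. There are at most $N$ of them, and the smallest is at most $b/N$.

The algorithm keeps a set $W$ of *waiting* users, initially $\mathcal D$. A waiting user $j$ has a *bid* $\xi_j$ equal to the current price, and this bid is frozen when $j$ leaves $W$. Users outside $\mathcal D$ bid $0$. A user leaves $W$ when it is served or placed in a batch. A user that becomes a relay is withdrawn from any earlier session or batch, and keeps its bid. Ties are broken in a fixed order.

*Stage I.* For each price $\tau$, in increasing order, run the following steps.

1. While some $k\in W$ satisfies $1+\sum_{j\in W\setminus\{k\}}\pi_{kj}(\kappa\tau)\ge b/\tau$, make $k$ a relay. It serves all $j\in W$ with $t_{kj}\le\kappa\tau$.
2. While some non-relay $i\in\mathcal N$ has $t_{ij}\le\tau$ for at least $b/\tau$ users $j\in W$, make $i$ a relay. It serves all these users.
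3. While there are a user $i$ and a price $r\le\tau$ with
$$B(i,r)\cap W\neq\emptyset\qquad\text{and}\qquad\sum_{j\in B(i,r):\ \xi_j\ge r}\xi_j\ge Lb,\tag{7}$$
move $W\cap B(i,\kappa^2\tau)$ out of $W$ and into a new *batch*.

Since $t_{ii}=0$, a waiting user that becomes a relay serves itself. At price $b$, Step 1 empties $W$.

*Stage II.* Write $\theta=2^{-\zeta}$. Define $\sigma_0=0$, $k_{s+1}=1+\lfloor\zeta\sigma_s/2\rfloor$ and $\sigma_{s+1}=\sigma_s+k_{s+1}$. A batch formed at price $\tau$ is served in rounds $s=1,2,\dots$ until it is empty. In round $s$, its first remaining member $i$ becomes a relay, and serves all remaining members $j$ with $t_{ij}\le2^{k_s}\kappa^3\tau$.

No user becomes a relay twice. The sessions, together with singletons for the unused users outside $\mathcal D$, therefore form a partition $\mathbf P$. Let $\Xi$ be the sum of the final bids, and let $n$ be the number of relays chosen in Stage I.

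We prove Theorem 3 through four lemmas. The first shows that the bids pay for the partition, up to a constant factor. The other three show that the bids become stable after small rebates and division by $O(L)$.

**Lemma 3.** The expected total energy of the sessions is $O(\mathbb E[\Xi])$. Moreover, $b\,\mathbb E[n]\le\mathbb E[\Xi]/c_0$ and $b\le2\,\mathbb E[\Xi]/c_0$.

*Proof.* The two stages access the channel only by comparing link costs with thresholds. Given the answers so far, the link costs remain independent, each conditioned on an interval.

A link between two non-relays has been examined only in Step 2, at prices at which one of its endpoints was waiting. Suppose that both endpoints bid at most $\tau$. Then:

(∗) either the link cost is known to be at most $\tau$, or it has its original law conditioned on exceeding some $\tau'\in[0,\tau]$.

*Stage I.* By (∗), Lemma 2(d) and $\kappa\ge2$, a session of Step 1 serves at least $c_0b/\tau$ users in conditional expectation. A session of Step 2 serves at least $b/\tau$ users. Each served user bids $\tau$, and each user leaves $W$ once. Summing over the sessions gives $c_0b\,\mathbb E[n]\le\mathbb E[\Xi]$. The D2D energy of these sessions is at most $(p+1)\kappa\,\Xi$. Withdrawing a receiver never increases the energy of a session.

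*Number of batches.* Call the users in the sum in (7) the *sponsors* of the batch. Their bids are final when the batch forms, because $B(i,r)\subseteq B(i,\kappa^2\tau)$.

Suppose that $j$ sponsors a batch formed through $(i,r)$ at price $\tau$, and also a later batch formed through $(i',r')$. Then $r'\le\xi_j\le\tau$. By (6), every $v\in B(i',r')$ has $g_{jv}\le\kappa\tau$, and hence $g_{iv}\le\kappa^2\tau$. So no user of $B(i',r')$ is waiting after the first batch forms, contradicting (7).

Thus the sponsor sets are disjoint, and there are at most $\Xi/(Lb)$ batches. At least one batch or Stage I relay always exists, so $b\le\mathbb E[\Xi]/c_0+\mathbb E[\Xi]/L\le2\,\mathbb E[\Xi]/c_0$.

*Stage II.* Condition on all answers obtained in Stage I, and consider a batch formed at price $\tau$. By (6), any two of its members have median link cost at most $\kappa^3\tau$. By (∗) and Lemma 2(c), a remaining member is missed in round $s$ with conditional probability at most $\theta^{k_s}$. It therefore remains after $s$ rounds with probability at most $\theta^{\sigma_s}$.

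Since $\sigma_s\ge s$, the expected D2D energy per member is at most
$$(p+1)\kappa^3\tau\sum_{s\ge0}\theta^{\sigma_s}2^{k_{s+1}}\le2(p+1)\kappa^3\tau\sum_{s\ge0}\theta^{\sigma_s/2}=O(\tau).$$
The expected number of rounds is at most $\sum_{s\ge0}\min\{1,N\theta^{\sigma_s}\}$. This is $O(L)$, because $\sigma_{s+1}\ge\max\{\sigma_s+1,(1+\zeta/2)\sigma_s\}$. So the downloads of a batch cost $O(Lb)$ in expectation. There are at most $\Xi/(Lb)$ batches, so Stage II uses energy $O(\Xi)$ in conditional expectation. ∎

Let $W_\tau$ be the waiting set after all three steps at price $\tau$. Thus $j\in W_\tau$ exactly when its final bid exceeds $\tau$. For a user $i$ and prices $r\le\tau$, define
$$Z_i(r,\tau)=\big|\{j\in W_\tau\setminus\{i\}:t_{ij}\le r\}\big|,\qquad\mu_i(r,\tau)=\sum_{j\in W_\tau\setminus\{i\}}\pi_{ij}(r).$$
All sums over $\tau$ below range over prices. The next lemma holds even if $i$ is already a relay and cannot be used again. The reason is that the waiting user nearest to $i$ can stand in for it.

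**Lemma 4.** For every user $i$ and all prices $r,\tau$,
$$\mu_i(\tau,\tau)\le b/\tau\qquad\text{and}\qquad\sum_{\tau'\ge r}\tau'\,\mu_i(r,\tau')\le K_1Lb,$$
where $K_1=3/(\theta(1-\theta))$.

*Proof.* For the first bound, we may assume that $W_\tau\setminus\{i\}$ is non-empty. Let $k$ maximize $\ell_{ik}$ over this set. By (A1), every other $j$ in the set has $\ell_{kj}\ge\ell_{ij}/\kappa$. Lemma 2(a) and the termination of Step 1 give
$$\mu_i(\tau,\tau)\le1+\sum_{j\in W_\tau\setminus\{k\}}\pi_{kj}(\kappa\tau)<b/\tau .$$

For the second bound, we split the terms $\tau\,\pi_{ij}(r)$, with $\tau\ge r$ and $j\in W_\tau\setminus\{i\}$, into two classes.

*Case 1: $g_{ij}\ge\tau$.* If $\tau=2^hr$, Lemma 2(b) gives $\pi_{ij}(r)\le\theta^h\pi_{ij}(\tau)$. By the first bound, these terms sum to at most $b/(1-\theta)$.

*Case 2: $g_{ij}<\tau$.* Let $2^lr$ be the smallest price that is at least $\max(r,g_{ij})$. Then $2^lr\le\tau$. Also $\pi_{ij}(r)\le\theta^{l-1}$, trivially if $l=0$ and by Lemma 2(b) if $l\ge1$. So these terms sum to at most
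$$\sum_{l\ge0}\theta^{l-1}\sum_{\tau\ge2^lr}\tau\,|W_\tau\cap B(i,2^lr)|.$$
Fix $r'=2^lr$ for which the inner sum is non-zero. Let $\hat\tau\ge r'$ be the last price with $W_{\hat\tau}\cap B(i,r')\ne\emptyset$. A user $j$ contributes at most $2\min(\xi_j,\hat\tau)$ to the inner sum, and contributes only if $\xi_j>r'$. Its bid at the end of price $\hat\tau$ was $\min(\xi_j,\hat\tau)$. Condition (7) failed for $(i,r')$ at that moment, so the inner sum is at most $2Lb$.

Case 2 therefore contributes at most $2Lb/(\theta(1-\theta))$. Adding the two cases proves the lemma. ∎

We now pass from the means $\mu_i$ to the actual counts $Z_i$. This needs care, because $W_\tau$ depends on the links being counted. Let $\mathcal H_\tau$ be the record of the actions taken up to the end of price $\tau$. It lists, in order and with their prices and steps, the relays, the sets they served, and the batches. It does not include the other answers that the algorithm has seen.

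**Lemma 5.** For every user $i$ and all prices $r\le\tau$,
$$\mathbb E\big[e^{Z_i(r,\tau)}\mid\mathcal H_\tau\big]\le e^{2\mu_i(r,\tau)}.$$

*Proof.* Fix a record $h$ of positive probability. It determines $W_\tau$. Take a channel that produces $h$, and increase some of the costs $t_{ij}$ with $j\in W_\tau\setminus\{i\}$. We claim that the record is unchanged, and argue by induction over the actions.

The choices of relays in Step 1 and of batches in Step 3 depend only on the earlier actions. No user of $W_\tau$ is a relay or is served in $h$, so each relay of $h$ still serves the same set. In Step 2, the count of the chosen relay is therefore unchanged, and no other count increases. So Step 2 makes the same choices and stops at the same time. This proves the claim.

Hence the probability that $\mathcal H_\tau=h$, given the costs $(t_{ij})_{j\in W_\tau\setminus\{i\}}$, is non-decreasing in these costs. With $W_\tau$ fixed by $h$, the function $e^{Z_i(r,\tau)}$ is non-increasing in them. Harris's inequality gives
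$$\mathbb E\big[e^{Z_i(r,\tau)}\mid\mathcal H_\tau=h\big]\le\prod_{j\in W_\tau\setminus\{i\}}\big(1+(e-1)\pi_{ij}(r)\big)\le e^{2\mu_i(r,\tau)}.\qquad∎$$

**The charges.** Put $\Lambda=(2K_1+A+2)L+4$. Define the *rebate* $\beta_i$ and the charge $x_i$ of user $i$ by
$$\beta_i=\max_{R\subseteq\mathcal D\setminus\{i\}}\Big(\xi_i+\sum_{j\in R}\xi_j-\Lambda E(i,R)\Big)^+,\qquad x_i=\frac{\xi_i-\beta_i}{\Lambda}.$$
To compute $\beta_i$, it suffices to try $R=\emptyset$ and, for each cost $t$ of a link of $i$, the set $\{j\ne i:t_{ij}\le t,\ \xi_j>\Lambda t\}$.

**Lemma 6.** The charges $x$ are always stable, and $\mathbb E[x(\mathcal N)]\ge\mathbb E[\Xi]/(2\Lambda)$.

*Proof.* If $S\cap\mathcal D=\emptyset$, then $x(S)\le0$. Otherwise, let $i$ be the best relay of $S$. The definition of $\beta_i$ gives $\Lambda x(S)\le\sum_{j\in S}\xi_j-\beta_i\le\Lambda C(S)$. So $x$ is stable, and it remains to bound the rebates.

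Let $\mathcal G$ be the event that $Z_i(r,\tau)\le2\mu_i(r,\tau)+u$ for all $i$ and all prices $r\le\tau$. By Lemma 5 and Markov's inequality,
$$\Pr[\mathcal G^c]\le N^3e^{-u}=e^{-A}N^{-2}.$$
Define
$$V_i=\sum_\tau\mathbf 1[i\text{ is a relay by the end of price }\tau]\,\big(\tau Z_i(\tau,\tau)-(A+2)b\big)^+ .$$
Using $y^+\le e^y$, Lemma 5 and the first bound of Lemma 4, we get
$$\mathbb E\big[(\tau Z_i(\tau,\tau)-(A+2)b)^+\mid\mathcal H_\tau\big]\le\tau e^{-Ab/\tau}\le\tau e^{-A}.$$
The indicator in $V_i$ is determined by $\mathcal H_\tau$, and the prices sum to at most $2b$. Hence
$$\sum_i\mathbb E[V_i]\le2e^{-A}b\,\mathbb E[n].\tag{8}$$

We claim that $\beta_i\le V_i$ on $\mathcal G$. Consider a session $(i,R)$ with largest link cost $t$. All bids are at most $b$. So if $R=\emptyset$ or $t>b$, the bids in the session sum to at most $E(i,R)$.

Otherwise, let $r$ be the smallest price that is at least $t$. Either $r\le2t$ or $r\le b/N$, so $|R|r\le2|R|t+b$. Since prices double, $\xi_j\le r+\sum_{\tau\ge r}\tau\,\mathbf 1[j\in W_\tau]$ for each $j$. Therefore
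$$\xi_i+\sum_{j\in R}\xi_j\le2b+2|R|t+\sum_{\tau\ge r}\tau Z_i(r,\tau).\tag{9}$$
We split the last sum in two.

- On $\mathcal G$, the prices $\tau\le b/u$ contribute at most $2K_1Lb+2b$, by Lemma 4.
- There are at most $L$ prices $\tau>b/u$. For each of them, $Z_i(r,\tau)\le Z_i(\tau,\tau)$. If $i$ is not a relay by the end of price $\tau$, then $\tau Z_i(\tau,\tau)<b$, because Step 2 has terminated. Otherwise the excess over $(A+2)b$ is counted in $V_i$. These prices contribute at most $(A+2)Lb+V_i$.

So (9) is at most $\Lambda b+2|R|t+V_i\le\Lambda E(i,R)+V_i$, which proves the claim.

We always have $\beta_i\le Nb$. By (8), Lemma 3 and the choice of $A$,
$$\sum_i\mathbb E[\beta_i]\le2e^{-A}b\,\mathbb E[n]+e^{-A}b\le\frac{4e^{-A}}{c_0}\,\mathbb E[\Xi]=\frac{\mathbb E[\Xi]}2.\qquad∎$$

Theorem 3 follows from Lemmas 3 and 6, since $\Lambda=O(\ln\ln N)$.

### C. Several Files and Unequal BS Links

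In the multi-file game of [1], each destination node requests one file. With non-binding batteries, the cost of a coalition is the sum of its single-file costs, each proportional to the size of the file.

**Corollary 1.** Assume (A1), (A2) and non-binding batteries. Suppose that the file sizes lie in $[1,\Delta_1]$, and that each user's download energy per unit size lies in $[b,\Delta_2b]$. Then Theorem 3 holds for the multi-file game with $K$ replaced by $2\Delta_1\Delta_2K$, for any number of files.

*Proof.* Run the algorithm for each file, using unit size and download energy $b$, with all users available as relays. Add up the resulting charges. The sum is stable, because each true single-file cost is at least the cost used in the corresponding run.

Every user that is a relay in some run forms one coalition. This consists of itself and those of its receivers that are not relays in any run. It keeps its sessions, at most one per file, and downloads its own file directly if necessary. All remaining users request nothing and stay alone.

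The extra downloads at most double the nominal energy bounded in Lemma 3. Restoring the true sizes and download energies multiplies it by at most $\Delta_1\Delta_2$. ∎

## VI. Conclusions

We studied the D2D content distribution game of [1] with independently fading D2D links, non-binding batteries and equal BS links. In a crowd with Nakagami fading, the core has a sharp threshold. Below it, the cost of stability climbs a staircase as the crowd grows relative to $b$, reaches $(1+o(1))\log_{m+1}\ln N$ at $b=N\ln N$, and returns to $1$ for much larger crowds. For arbitrary positions under (A1) and (A2), the long-run cost of stability is $O(\log\log N)$, and this order is optimal.

Theorem 2 does not determine the limit at the jumps of the staircase, or for $b$ between $N^{1-o(1)}$ and $N\ln N$. We also leave open binding batteries, correlated shadowing, and BS links whose energies differ by an unbounded factor.
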